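# Lower Bounds on the Error of AMP with Partial DFT Sensing Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Turbo signal recovery (TSR) with a partial DFT matrix is known to outperform approximate message passing (AMP) with an IID matrix. We bound how much of this gain AMP itself obtains from a partial DFT matrix. We consider noiseless large systems with measurement ratio $\delta$, and undamped AMP with the MMSE denoiser. For Bernoulli-Gaussian signals with vanishing sparsity rate, we find the error at each iteration in closed form. The gain over an IID matrix tends to the constant $1+\sqrt\delta$, whereas the gain of TSR grows exponentially with the iteration number. We then construct, for every $\delta\in(0,1)$, a sparse prior for which TSR and AMP with an IID matrix converge to zero error, while AMP with a partial DFT matrix has an error floor. The floor is permanent if the variance parameter is precomputed, and can be made to last arbitrarily long if it is updated from the posterior variances. For a dense set of $\delta$, the error can be made arbitrarily large under either rule.

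**Index Terms:** AMP, partial DFT, turbo signal recovery, state evolution, error floor.

## I. Introduction

Ma, Yuan and Ping [1] compared three schemes: TSR [2] with a partial DFT matrix (TSR-DFT), AMP [3], [4] with an IID Gaussian matrix (AMP-IID), and AMP with a partial DFT matrix (AMP-DFT). They proved from state evolution that the mean squared error (MSE) of TSR-DFT never exceeds that of AMP-IID. They studied AMP-DFT by simulation only. Their result therefore leaves open whether the gain is due to the matrix or to the algorithm.

Experiments in [3], [5] found that AMP works about as well with Fourier matrices as with IID matrices, and convergence for a Gaussian prior was proved in [6]. On the other hand, the usual state evolution is inaccurate for partial orthogonal matrices [7], and divergence was seen in imaging simulations with a non-Bayesian denoiser [8]. Divergence for IID matrices with a nonzero mean was analyzed in [9]. It is also known that the proper Onsager correction depends on the spectrum of the matrix [10]–[12], and that state evolution extends to nearly deterministic matrices [13]. To our knowledge, these works give no lower bound that separates AMP-DFT from the other two schemes.

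We give two such bounds. Following [11], [13], we first write down the state evolution of AMP-DFT, which has long memory. Our contribution is to solve it for two sparse priors. For the prior of [1] with vanishing sparsity rate, AMP-DFT has the same decay exponent as AMP-IID, and so is exponentially worse than TSR-DFT. For a small perturbation of this prior, AMP-DFT is worse than AMP-IID by an arbitrarily large factor. Hence the comparison in [1] cannot be extended from TSR-DFT to AMP-DFT at any measurement ratio.

## II. Problem Description

We observe $\mathbf y=\mathbf A\mathbf x$ without noise. Here $\mathbf A$ is a uniformly random set of $M$ rows of the unitary $N\times N$ DFT matrix, and $M/N\to\delta\in(0,1)$. Write
$$\gamma=1-\delta,\qquad \kappa=\gamma/\delta,\qquad \mathbf P=\mathbf A^{\rm H}\mathbf A .$$
The entries of $\mathbf x$ are IID copies of a unit-variance variable $X$. We use two priors.

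- **Prior A** (as in [1]). $X\sim\mathcal{CN}(0,1/\lambda)$ with probability $\lambda$, and $X=0$ otherwise.
- **Prior B.** Let $\epsilon>0$ be small and $\lambda=\exp(-\epsilon^{-1/2})$. With probability $\lambda$, $X\sim\mathcal{CN}(0,(1-\epsilon^2)/\lambda)$. With probability $\epsilon$, $X$ is uniform on $\{\pm\sqrt\epsilon,\pm{\rm j}\sqrt\epsilon\}$. Otherwise $X=0$.

In both cases, $D$ is the indicator of the Gaussian component, $\mathcal A$ is the set of atoms, and $\ell=\log(1/\lambda)$.

Let $\eta(u;\tau)$ and ${\rm var}(u;\tau)$ be the posterior mean and variance of $X$ given $X+\mathcal{CN}(0,\tau)=u$. Let ${\rm mmse}(\tau)$ be the resulting MSE. As in [1], the MSEs $m_t^{\rm IID}$ and $m_t^{\rm TSR}$ of the two reference schemes are given by $m_{t+1}={\rm mmse}(\tau_t)$, where
$$
\begin{aligned}
\text{AMP-IID:}&\quad \tau_0=1/\delta,&\tau_{t+1}&=m_{t+1}/\delta,\\
\text{TSR-DFT:}&\quad \tau_0=\kappa,&\tau_{t+1}&=\kappa\,(1/m_{t+1}-1/\tau_t)^{-1}.
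\end{aligned}\tag{1}
$$

## III. Approximate Message Passing

Start from $\mathbf x^0=\mathbf h^{-1}=\mathbf 0$, $\tau_0=1/\delta$ and $\beta_0=0$. AMP computes
$$
\begin{aligned}
\mathbf h^t&=\beta_t\mathbf h^{t-1}+\delta^{-1}\mathbf A^{\rm H}(\mathbf y-\mathbf A\mathbf x^t), &\mathbf u^t&=\mathbf x^t+\mathbf h^t,\\
\mathbf x^{t+1}&=\eta(\mathbf u^t;\tau_t), & v_{t+1}&=\tfrac1N\textstyle\sum_n{\rm var}(u^t_n;\tau_t),
\end{aligned}\tag{2}
$$
with Onsager coefficient $\beta_{t+1}=v_{t+1}/(\delta\tau_t)$. We treat two standard choices of the variance parameter.

- **Precomputed rule** [4]: $\tau_t=m_t^{\rm IID}/\delta$.
- **Posterior rule** [14]: $\tau_t=v_t/\delta$.

For an IID matrix, the two rules agree as $N\to\infty$. We write $m_t^{\rm DFT}$ for the limit in probability of $\|\mathbf x^t-\mathbf x\|^2/N$ as $N\to\infty$, with $t$ and the prior fixed.

## IV. State Evolution Analysis

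Below, $\|\cdot\|$ is the $L^2$ norm of a random variable. The positive constants $c,C$ may depend on $\delta$ and may change from line to line.

### A. Properties of the Denoiser

Let $\nu$ be the variance of the Gaussian component. Put $a=\nu/(\nu+\tau)$ and $L=\ell+|\log\tau|$. Note that $1-a\le2\lambda\tau$.

**Lemma 1.** *For either prior, let $\tau\le1/\delta$ and let $\lambda$ be small enough. Then, for every $u$,*
$$|\eta(u;\tau)-au|^2+{\rm var}(u;\tau)\le C\tau L.\tag{3}$$
*If ${\rm dist}(u,\mathcal A)^2\ge16\tau L$, then*
$$|\eta(u;\tau)-au|^2+|{\rm var}(u;\tau)-\tau|\le C\lambda\tau.\tag{4}$$

*Proof:* The posterior is a mixture of $\mathcal{CN}(au,a\tau)$ and point masses $w_z$ at $z\in\mathcal A$. Put $d=|u-z|/\sqrt\tau$. Then $|z-au|\le(d+1)\sqrt\tau$ and $|u|^2/\nu\le d^2/2+1$. Comparing the atom with the Gaussian component gives
$$w_z\le\frac{\nu+\tau}{\lambda\tau}\,e^{-d^2+|u|^2/\nu}\le Ce^{2L-d^2/2}.$$
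Since also $w_z\le1$, we have $w_z(d+1)^2\le CL$ always, and $w_z(d+1)^2\le C\lambda^2$ when $d^2\ge16L$. Both claims follow by taking the posterior moments about $au$. ∎

### B. State Evolution of AMP-DFT

We use the following case of the state evolution theorem for semi-random ensembles of Dudeja, Sen and Lu.

**Fact 1** [13]. *Let $\boldsymbol\Psi_1,\dots,\boldsymbol\Psi_T$ be deterministic real $N\times N$ matrices with bounded operator norms, and let $\Omega^{N}_{st}={\rm tr}(\boldsymbol\Psi_s\boldsymbol\Psi_t^{\rm T})/N\to\Omega_{st}$. Suppose that the entries of $\boldsymbol\Psi_s$ and of $\boldsymbol\Psi_s\boldsymbol\Psi_t^{\rm T}-\Omega^N_{st}\mathbf I$ are uniformly $O(N^{-1/2+\alpha})$ for every $\alpha>0$. Let $\boldsymbol\Theta$ be diagonal with IID uniform signs. Let $\mathbf b$ be independent of $\boldsymbol\Theta$, with IID sub-Gaussian rows distributed as $b$. Define*
$$\mathbf z^t=\boldsymbol\Theta\boldsymbol\Psi_t\boldsymbol\Theta\, f_t(\mathbf z^1,\dots,\mathbf z^{t-1};\mathbf b),$$
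*where $f_t$ is Lipschitz and acts row by row. Let $(Z_t)$ be centered Gaussian and independent of $b$, with $\mathbb EZ_sZ_t=\Omega_{st}\mathbb Ef_sf_t$, the functions being evaluated at $(Z;b)$. If $\mathbb EZ_sf_t=0$ for all $s,t$, then the row average of any second-order pseudo-Lipschitz function of $(\mathbf z^1,\dots,\mathbf z^T;\mathbf b)$ converges in probability to its expectation at $(Z;b)$.*

We now define the limit of the error $\mathbf x^t-\mathbf x$. Start from $E_0=-X$ and $\Phi_{-1}=0$. At step $t$, let $G_t$ be the projection of $E_t$ on the complex span of $Z_0,\dots,Z_{t-1}$, and put $F_t=E_t-G_t$. Introduce $Z_t$ so that $(Z_s)_{s\le t}$ is circular Gaussian and independent of $X$, with
$$\mathbb EZ_s\bar Z_t=\kappa\,\mathbb EF_s\bar F_t .$$
Every $F_s$ is then orthogonal to every $Z_t$. Define the linear map $J$ by $JF_s=Z_s$, so that $J^*Z_s=\kappa F_s$. Set
$$
\begin{aligned}
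B_t&=-\beta_t\Phi_{t-1}-J^*G_t,\qquad \Phi_t=F_t-B_t,\qquad W_t=G_t-J\Phi_t,\\
U_t&=X+B_t+W_t,\qquad E_{t+1}=\eta(U_t;\tau_t)-X,\qquad v_{t+1}=\mathbb E\,{\rm var}(U_t;\tau_t).
\end{aligned}\tag{5}
$$
The scalars $\beta_t,\tau_t$ are obtained as in Section III. Here $W_t$ is Gaussian noise. The term $B_t$, which we call the *echo*, is a combination of earlier errors. It is absent for an IID matrix.

Let $\mathcal P$ be the orthogonal projection onto the span of the variables $F_s+Z_s$. Then
$$\mathcal PF_s=\delta(F_s+Z_s),\qquad \mathcal PZ_s=\gamma(F_s+Z_s).\tag{6}$$
With $H_t=-(\Phi_t+J\Phi_t)$, the linear part of (5) is therefore equivalent to
$$H_t=\beta_tH_{t-1}-\mathcal PE_t/\delta,\qquad U_t=X+E_t+H_t.\tag{7}$$

**Proposition 1.** *For either prior and either rule, $m_t^{\rm DFT}=\|E_t\|^2$.*

*Proof:* First run (2) with the deterministic scalars of (5). Let $\boldsymbol\Psi=(N/M)\mathbf P-\mathbf I$ and write $G_t=\sum_{s<t}r_{ts}Z_s$. Define
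$$\mathbf f^t=\mathbf x^t-\mathbf x-\sum_{s<t}r_{ts}\mathbf z^s,\qquad \mathbf z^t=\boldsymbol\Psi\mathbf f^t .$$
Since $\mathbf P^2=\mathbf P$, the vectors $\mathbf f^s,\mathbf z^s$ satisfy (6) with $\mathbf P$ in place of $\mathcal P$ and $M/N$ in place of $\delta$. By induction, $\mathbf f^t$ is, up to $o(\sqrt N)$ in norm, the same entrywise function of $(\mathbf x,\mathbf z^0,\dots,\mathbf z^{t-1})$ as $F_t$ is of $(X,Z_0,\dots,Z_{t-1})$. This function is Lipschitz by (3), and it commutes with multiplication by $\rm j$.

Write $\boldsymbol\Psi=\boldsymbol\Psi_R+{\rm j}\boldsymbol\Psi_I$, and split each complex product into four real ones. We check the hypotheses of Fact 1.

1. The matrix $\mathbf P\bar{\mathbf P}$ projects onto the frequencies $k$ for which both $k$ and $-k$ are selected. The bounded difference inequality for random permutations shows that, almost surely, all entries of $\boldsymbol\Psi$ and $\boldsymbol\Psi\bar{\boldsymbol\Psi}$ are $O(\sqrt{\log N/N})$. Also $\boldsymbol\Psi^2=(N/M-1)\mathbf I+(N/M-2)\boldsymbol\Psi$. So the matrix conditions hold, with $\Omega_{RR}=\Omega_{II}=\kappa/2$ and $\Omega_{RI}=0$. These values give the circular Gaussian law specified above.
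2. The prior is symmetric and all maps are odd. Conjugating $\boldsymbol\Psi$ by $\boldsymbol\Theta$ therefore does not change the law of the row average of an even function.
3. We have $\mathbb EF_t\bar Z_s=0$ by construction, and $\mathbb EF_tZ_s=0$ by the symmetry under $\rm j$. By Gaussian conditioning, $F_t$ is uncorrelated with the limits of all the real products.

Fact 1 now gives the limits of the MSE and of $v_t$. Finally, $\eta$ and $\rm var$ are Lipschitz in $u$, and locally Lipschitz in $\tau>0$ with constant $O(1+|u|)$. By induction, restoring the empirical scalars changes each iterate by $o(\sqrt N)$ in probability. ∎

The first echo is explicit. We have $U_0=X+W_0$ with $W_0=-Z_0\sim\mathcal{CN}(0,\kappa)$. Since $\partial\eta/\partial u={\rm var}/\tau$, Stein's lemma gives $G_1=b_0W_0$, where $b_0=v_1/\tau_0$. Hence $B_1=(b_0/\delta-\kappa b_0)X=b_0X$, and
$$U_1=(1+b_0)X+W_1,\qquad \|W_1\|\le C(\|E_1\|+b_0).\tag{8}$$

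### C. Comparison for Bernoulli-Gaussian Signals

Define polynomials by $p_{-1}=0$, $p_0=1$ and $p_{t+1}(z)=-\sqrt\gamma\,z\,p_t(z)-p_{t-1}(z)$. Put
$$\mu_t=\frac1{2\pi}\int_{-2}^2p_t(z)^2\sqrt{4-z^2}\,dz .\tag{9}$$

**Proposition 2.** *Consider Prior A with either rule, and let $\rho=\lambda/\delta$. For each fixed $t\ge1$, as $\lambda\to0$,*
$$m_t^{\rm IID}\sim\rho^t,\qquad m_t^{\rm TSR}\sim(1-\delta)^t\rho^t,\qquad m_t^{\rm DFT}\sim\mu_t\,\rho^t .$$
*Moreover, $\mu_t\to1/(1+\sqrt\delta)$ as $t\to\infty$.*

*Proof:* Put $\cos\varphi=-\sqrt\gamma z/2$. Then $p_t^2=\sin^2((t+1)\varphi)/(1-\gamma z^2/4)$. The semicircle average of $(1-\gamma z^2/4)^{-1}$ is $2/(1+\sqrt\delta)$. This gives $\mu_t<2$, and the Riemann-Lebesgue lemma gives the limit of $\mu_t$.

Next, ${\rm mmse}(\tau)\sim\lambda\tau$ uniformly for $\tau\le1/\delta$. Indeed, revealing $D$ gives the lower bound $\lambda\tau/(1+\lambda\tau)$, and the estimator $u\,1\{|u|^2>2\tau\ell\}$ has MSE at most $\lambda\tau+C\lambda^2\ell^2\tau$. The first two claims follow from (1).

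For the third claim, fix a finite horizon, on which the constants may depend. Since $D$ is independent of the $Z_s$, the map
$$\mathcal T=DJ/\sqrt{\lambda\kappa}$$
is an isometry from the span of the $F_s$ into $L^2$, and $\mathcal T^*X=0$. Put $Y_s=F_s/\rho^{s/2}$ and $Y_{-1}=0$. We prove the following by induction on $t$.

- (a) $\tau_s\sim\rho^s/\delta$ for $s\le t$, and $\beta_s\sim\rho$ for $1\le s\le t$.
- (b) $\|E_s\|=O(\lambda^{s/2})$ and $\|(1-D)E_s\|=O(\lambda^{(s+1)/2+c})$ for $s\le t$.
- (c) $Y_{s+1}=-\sqrt\gamma\,(\mathcal T+\mathcal T^*)Y_s-Y_{s-1}+o(1)$ for $s<t$.

These hold for $t=0$. Assume them for $t$.

*Step 1: Inner products.* The projection of $DE_s$ on the Gaussian span has norm at most $\sqrt\lambda\|E_s\|$. By (a), (b) and (5), for $s\le t$,
$$\|G_s\|+\|B_s\|=O(\lambda^{(s+1)/2}),\qquad F_s=DE_s+o(\lambda^{s/2}).\tag{10}$$
Let $q_k$ be the orthonormal polynomials of the semicircle law, so that $zq_k=q_{k+1}+q_{k-1}$. Let $\xi_k$ be the image of $q_k$ under the linear map $p_s\mapsto Y_s$. By (c),
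$$(\mathcal T+\mathcal T^*)\xi_k=\xi_{k+1}+\xi_{k-1}+o(1),\qquad k<t.$$
Since $\mathcal T^*\xi_0=0$ and $\mathcal T^*\mathcal T=I$, induction on $k$ gives $\xi_{k+1}=\mathcal T\xi_k+o(1)$. Thus $\xi_0,\dots,\xi_t$ are asymptotically orthonormal. So $\|Y_t\|^2\to\mu_t$, and the Gram matrix of $Y_0,\dots,Y_t$ has a nonsingular limit. With (10), this gives
$$B_t=\sum_{s<t}\alpha_sY_s,\qquad \alpha_s=O(\lambda^{(t+1)/2}),\qquad \|W_t\|^2\sim\gamma\mu_t\tau_t .\tag{11}$$

*Step 2: Zero entries.* On $D=0$ we have $F_s=(1-D)E_s-G_s$. By (b), (10) and (11), we can write $U_t=\Gamma+R$ on this event. Here $\Gamma$ is Gaussian with variance $(\gamma\mu_t+o(1))\tau_t$, and $\|R\|^2=O(\lambda^{2+c}\tau_t)$.

Let $\omega(u)$ be the posterior probability of $D=1$. Then
$$\omega(u)\le\min\{1,\;C\lambda^{t+2}e^{|u|^2/\tau_t}\}.$$
Choose $\theta$ with $2/(t+2)<\theta<\min\{2,1/(\gamma\mu_t)\}$. This is possible because $\mu_0=1$, $\mu_1=\gamma$ and $\mu_t<2$. We claim that
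$$\mathbb E\big[(1-D)\,\omega(U_t)^2\,(1+|U_t|^2/\tau_t)\big]=O(\lambda^{2+c}).\tag{12}$$
On $|R|^2\le\tau_t$, use $\omega^2\le C\lambda^{\theta(t+2)}e^{\theta|u|^2/\tau_t}$. The remaining Gaussian integral is bounded because $\theta\gamma\mu_t<1$. The event $|R|^2>\tau_t$ has probability $O(\lambda^{2+c})$ and contributes $O(\lambda^{2+c}\ell)$. Decreasing $c$ proves (12).

Since $|\eta|\le\omega|u|$, (12) gives the second part of (b) for $t+1$. Since ${\rm var}\le\omega(\tau_t+|u|^2)$, the Cauchy-Schwarz inequality shows that the zero entries contribute $o(\lambda\tau_t)$ to $v_{t+1}$.

*Step 3: Nonzero entries.* Given $D=1$, $X$ has variance $1/\lambda$, and $B_t+W_t$ has a bounded second moment. So $|U_t|\le\lambda^{-1/4}$ with conditional probability $O(\sqrt\lambda)$. Lemma 1 and Step 2 then give
$$v_{t+1}\sim\lambda\tau_t,\qquad DE_{t+1}=D(B_t+W_t)+o(\lambda^{(t+1)/2}).$$
This proves (a) and the rest of (b) for $t+1$. Since $\lambda\kappa=\gamma\rho$, (b), (5) and (10) give
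$$\rho^{-(t+1)/2}DW_t=-\sqrt\gamma\,\mathcal TY_t+o(1),$$
$$\rho^{-(t+1)/2}DB_t=-Y_{t-1}-\sqrt\gamma\,\mathcal T^*Y_t+o(1).$$
Adding these proves (c) for $t+1$ and completes the induction. Finally, $\|E_t\|^2\sim\mu_t\rho^t$ by Step 1. ∎

Thus, when $\lambda\to0$ and then $t\to\infty$, the partial DFT matrix improves AMP by less than a factor of 2 in total. TSR gains a factor of $1/(1-\delta)$ in every iteration. In this regime, this proves the faster convergence of TSR-DFT that was observed in [1].

### D. A Prior for Which AMP-DFT Fails

For Prior B, the weak symbols are unresolved in the first iteration, which creates an echo. They are resolved in the second iteration, so $\tau_2$ is tiny, but the echo is still present.

**Proposition 3.** *Fix $\delta\in(0,1)$ and consider Prior B. There is $c>0$, depending only on $\delta$, such that the following hold for all small enough $\epsilon$.*

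1. *$m_t^{\rm IID}\le\lambda^{(t-1)/2}$ and $m_t^{\rm TSR}\le\lambda^{(t-1)/2}$ for all $t\ge1$.*
2. *$m_t^{\rm DFT}\ge c\epsilon^4$ for all $t\ge2$ under the precomputed rule, and for $2\le t\le\epsilon^{-1/3}$ under the posterior rule.*
3. *Suppose that $\delta$ is rational and that its reduced numerator has a prime factor $p\ge5$. Fix $K>0$, and let $\epsilon$ also be small in terms of $K$. Under either rule,*
$$m_t^{\rm DFT}+m_{t+1}^{\rm DFT}\ge c\,\epsilon^4\delta^{-t},\qquad 2\le t\le K\log(1/\epsilon).$$

*Proof:* Call a quantity *negligible* if it is $O(\lambda^c)$, in norm for a random variable. Since $\ell=\epsilon^{-1/2}$, a negligible quantity stays negligible when multiplied by $\exp(o(\epsilon^{-1/2}))$.

*Step 1: The reference schemes.* For $\tau\le1/\delta$, the estimator $u\,1\{|u|>1+\sqrt{\tau\ell}\}$ has MSE at most $\epsilon^2$ plus a negligible term. So ${\rm mmse}(\tau)\le2\epsilon^2$.

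For $\tau\le2\epsilon^2/\delta$, output the nearest atom if it lies within $\sqrt{\tau\ell}$ of $u$, and output $u$ otherwise. The atoms are at least $\sqrt\epsilon\gg\sqrt{\tau\ell}$ apart. An error therefore requires $D=1$ or noise of modulus above $\sqrt{\tau\ell}$, and each event has probability $\lambda$. Hence ${\rm mmse}(\tau)\le C\lambda\ell\tau$.

Both recursions in (1) satisfy $\tau_{t+1}\le m_{t+1}/\delta$ whenever $m_{t+1}\le\delta\tau_t$. Part 1 follows by induction.

*Step 2: The first two iterations.* The density of $\mathcal{CN}(0,\kappa)$ is at most $1/\gamma$ times that of $\mathcal{CN}(0,\tau_0)$. So $\|E_1\|^2$ and $v_1$ are at most ${\rm mmse}(\tau_0)/\gamma\le C\epsilon^2$.

For $|u|\le1$, the posterior masses of $0$ and $\sqrt\epsilon$ are at least $c$ and $c\epsilon$, so ${\rm var}(u;\tau_0)\ge c\epsilon^2$. Thus $b_0$ and $\tau_1$ are both of order $\epsilon^2$ under either rule. By (8), $\|W_1\|^2\le C\tau_1$.

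On $D=0$, we therefore have $|U_1-X|^2\le\tau_1\ell$ except with negligible probability. When this inequality holds, the Gaussian component has posterior weight at most $C\lambda/\epsilon$. Each wrong atom has weight at most $Ce^{-c/\epsilon}/\epsilon$. Using (3) on the exceptional event, we see that $D=0$ makes a negligible contribution to $E_2$ and $v_2$.

On $D=1$, which has probability $\lambda$, apply (3) and (8). Altogether,
$$E_2-b_0DX,\quad v_2,\quad\beta_2,\quad\tau_2\quad\text{are negligible.}\tag{13}$$
Since $DX$ is orthogonal to the $Z_s$, the variable $G_2$ is negligible. So $\|F_2\|$ is of order $\epsilon^2$, and $(1-D)F_2$ is negligible.

*Step 3: The floor.* Let $\mathcal Q=I-\mathcal P$, and let $a_t,L_t$ be the values of $a,L$ at $\tau_t$. Since $\mathcal QH_t=0$, (7) gives
$$\mathcal QE_{t+1}=a_t\mathcal QE_t-(1-a_t)\mathcal QX+\mathcal Q\big(\eta(U_t;\tau_t)-a_tU_t\big).$$
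By (3),
$$\|\mathcal QE_{t+1}\|\ge(1-2\lambda\tau_t)\|\mathcal QE_t\|-C\sqrt{\tau_tL_t}.\tag{14}$$
By (6), $\|\mathcal QF_2\|^2=\gamma\|F_2\|^2$, so $\|\mathcal QE_2\|\ge c\epsilon^2$.

Under the precomputed rule, $\sum_{t\ge2}\sqrt{\tau_tL_t}$ is negligible by Part 1. Under the posterior rule, (3) gives $\tau_{t+1}\le C\tau_tL_t$. The function $\tau L$ is increasing on $(0,1)$, so induction from (13) gives $\tau_t\le\lambda^c\epsilon^{-t}$ for $2\le t\le\epsilon^{-1/3}$. The sum over this range is again negligible. Iterating (14) proves Part 2.

*Step 4: An auxiliary sequence.* Let $g_0=g_1=1$ and $g_{k+1}=g_k-g_{k-1}/\delta$. By induction,
$$g_k=\sum_{i\le k/2}(-1)^i\binom{k-i}{i}\delta^{-i},\qquad g_k^2-g_kg_{k-1}+\frac{g_{k-1}^2}{\delta}=\delta^{-k}.\tag{15}$$
We claim that $g_k\ne1$ for $k\ge2$. It suffices to show that, among the terms with $i\ge1$, the last has strictly the smallest $p$-adic valuation.

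This is clear for even $k$, where the last coefficient is $\pm1$. For $k=2r+1$, the last coefficient is $\pm(r+1)$. The coefficient at $i=r-n$ is $\pm\binom{r+1+n}{2n+1}$, which is an integer multiple of $(r+1)/(2n+1)!$. The valuation of $(2n+1)!$ is at most $2n/(p-1)<n$, while that of $\delta^n$ is at least $n$. This proves the claim.

Clearing denominators now gives $|g_k-1|\ge C^{-k}$. In the range of Part 3, we thus have $|g_k-1|\ge\epsilon^{C}$ and $|g_k|\le\epsilon^{-C}$. From here on, $C$ may depend on $K$.

*Step 5: Growth.* Put $V=F_2+Z_2$. For $t\ge2$, define
$$\tilde E_t=F_2+\delta(g_{t-1}-1)V,\qquad \tilde H_t=-g_{t-2}V .$$
By (6), these solve (7) when $\eta$ is the identity, $\beta_2=0$, and $\beta_t=1/\delta$ for $t\ge3$. Let
$$\Delta_t=\|E_t-\tilde E_t\|+\|H_t-\tilde H_t\|+\lambda^c .$$
Here $c$ is small enough that $\lambda^c$ exceeds $\lambda$, $\|(1-D)F_2\|$ and every $\sqrt{\tau_tL_t}$ in the range considered. By (13), $\Delta_2$ is negligible.

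Suppose that $\Delta_s\le\lambda^{c/2}$ for $2\le s\le t$, decreasing $c$ if necessary so that this holds for $t=2$. On $D=0$,
$$U_t=X+\delta(g_t-1)Z_2+R,\qquad\|(1-D)R\|\le\epsilon^{-C}\Delta_t .$$
The middle term is Gaussian and independent of $X$, with variance at least $\epsilon^C$ by Step 4. Splitting according to whether $|R|\le\sqrt{\Delta_t}$, we obtain
$$\Pr\{{\rm dist}(U_t,\mathcal A)^2<16\tau_tL_t\}\le\epsilon^{-C}\Delta_t .$$
Lemma 1 now gives
$$|\delta\beta_{t+1}-1|\le\epsilon^{-C}L_t\Delta_t,\qquad \|\eta(U_t;\tau_t)-U_t\|\le\epsilon^{-C}\Delta_t.\tag{16}$$

We also have $L_t\le Ct\ell$. Under the precomputed rule, this follows from ${\rm mmse}(\tau)\ge\lambda\tau/2$. Under the posterior rule, (4) gives $v_2\ge\lambda\tau_1/2$, and (16) at the earlier steps gives $\tau_{s+1}=\beta_{s+1}\tau_s\ge\tau_s$.

Substituting (16) in (7) yields $\Delta_{t+1}\le\epsilon^{-C}\Delta_t$. Over $O(\log(1/\epsilon))$ steps, the total factor is $\exp(O(\log^2(1/\epsilon)))$. So the supposition on $\Delta_t$ persists throughout the range. Therefore
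$$m_t^{\rm DFT}=(1+o(1))\|\tilde E_t\|^2=(1+o(1))\,(\gamma+\delta g_{t-1}^2)\,\|F_2\|^2.\tag{17}$$
Part 3 follows from the second identity in (15). ∎

**Corollary 1.** *For a dense set of $\delta\in(0,1)$, including $\delta=0.7$, and for every $B>0$, there is a unit-variance IID prior such that $m_t^{\rm IID}\to0$ and $m_t^{\rm TSR}\to0$, while $\sup_tm_t^{\rm DFT}>B$ under both rules.*

*Proof:* The ratios allowed in Part 3 of Proposition 3 are dense. Take $K=5/\log(1/\delta)$ and $\epsilon$ small enough. ∎

## V. Numerical Examples

The table evaluates the limits in Proposition 2 at $\delta=0.7$, the ratio used in [1]. The entries are values of the formulas, not simulations.

| $t$ | 1 | 2 | 3 | 4 | $\infty$ |
|---|---|---|---|---|---|
| $m_t^{\rm DFT}/m_t^{\rm IID}$ | 0.300 | 0.580 | 0.615 | 0.483 | 0.544 |
| $m_t^{\rm TSR}/m_t^{\rm IID}$ | 0.300 | 0.090 | 0.027 | 0.008 | 0 |

The gain of AMP-DFT over AMP-IID settles at 2.64 dB, while TSR-DFT gains 5.23 dB per iteration.

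For Prior B at the same ratio, (17) gives $m_t^{\rm DFT}/m_2^{\rm DFT}\to0.43,\ 2.71,\ 1.38,\ 1.69,\ 7.41$ for $t=3,\dots,7$ as $\epsilon\to0$. The parameters of Prior B were chosen to keep the proof short, and they require a very large $N$.

## VI. Conclusions

The gain proved in [1] cannot be obtained by changing the matrix alone. For very sparse Bernoulli-Gaussian signals without noise, a partial DFT matrix leaves the decay exponent of AMP unchanged. For a nearby prior, it creates an error floor at every measurement ratio, and arbitrarily large errors at a dense set of ratios.

Under the posterior rule, we have not determined whether AMP-DFT eventually recovers. Damping and residual-based variance estimates are not covered. The convergence rate at a fixed sparsity rate also remains open.
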